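# Gaussian Universality of Minimax Detection for Weak Breaks in Independent Time Series with Known Autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for mean breaks in $p$ independent time series whose autocovariances are known and whose laws are otherwise unknown. The alternative is an arbitrary set of break patterns, subject to two restrictions: in each series the constant segments have length at least $h$, and the signal has energy at most $\eta$. We assume summable cumulants up to order eight and bounded absolute row sums of the inverse covariances. Every test for Gaussian noise then has a counterpart that is valid for all admissible noise laws, at the price of multiplying the signal and both error probabilities by $1+O\{(\eta+1/h)^{1/6}\}$. This factor does not depend on the sample size, on $p$, or on the number or geometry of the patterns. Hence, as $\eta\to0$ and $h\to\infty$, the minimax risk curve is the Gaussian one, including the constant in the detection boundary. For jumps of unknown signs, the boundary is attained by a soft version of the Two-Way MOSUM, which controls the level in finite samples and needs cumulants only up to order four. The comparison extends to independent clusters of series with small energy per cluster. It fails if the energy restriction is dropped, or if independence is replaced by summability of cross-sectional cumulants.

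## 1 Introduction

Breaks in large panels are often too small to be seen in any one series. They become visible because many related series move together, such as neighboring sensors, firms in one sector, or edges in one part of a network. The best possible power then depends on the geometry of the groups that may be affected. Exact answers are available for several geometries when the noise is Gaussian. This paper asks whether such answers remain true for serially dependent noise of unknown law, whatever the geometry.

Li, Chen, Wang and Wu (2024) introduced the Two-Way MOSUM for this setting. It sums squared moving-sum statistics over a spatial neighborhood and maximizes over neighborhoods and dates. Consider $p$ independent series of length $n$ with $q\ge8$ moments, and $S$ neighborhoods of comparable size $|\mathcal L|$. Their Gaussian approximation of the null distribution requires
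$$(nS)^4p^2|\mathcal L|^{-q}\log^{3q}(pn)\to0. \tag{1}$$
They give sufficient conditions for power, but no minimax lower bound. Wu (2026) calibrates the Euclidean MOSUM under strong cross-sectional dependence, and Chernozhukov et al. (2026) sharpen Gaussian approximation over rectangles. These results concern the law of a given statistic and do not identify the best attainable power.

Minimax theory has mostly treated one alternative at a time. Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021) study sparse Gaussian breaks, and Li, Chen, Wang and Yu (2023) obtain rates under heavy tails. Structured Gaussian signals are studied by Addario-Berry et al. (2010), Arias-Castro, Candès and Durand (2011), and Butucea and Ingster (2013). Following Abdalla, Paouris and Vershynin (2026), Zheng and Wang (2027) determine the detection radius of an arbitrary set of directions, for Gaussian noise and up to a constant factor.

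For non-Gaussian noise, sharp results are known for interval scans (Arias-Castro et al., 2018) and spiked matrices (Perry et al., 2018). Kunisky (2025) proves universality over noise channels for a second-moment criterion that predicts computational thresholds. To our knowledge, no earlier theorem compares the minimax risks themselves, with sharp constants, for arbitrary geometry and unknown noise laws.

We prove such a comparison for weak, separated breaks in independent series with known autocovariances. Under Assumptions 1–3 below, the results are as follows.

* Gaussian noise is asymptotically least favorable for every set of break patterns (Theorem 1). The error is multiplicative, so the result stays informative for exponentially small risks. No condition like (1) is needed.
* An explicit statistic attains the Gaussian detection boundary (Theorem 2). For unknown signs, it is a soft Two-Way MOSUM (Theorem 3).
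* For unknown signs, the minimax risk is approximated by that of a linear Gaussian experiment (Theorem 4). Sharp constants for positive Gaussian signals therefore transfer to breaks of unknown sign.

The test in Theorem 1 comes from a minimax theorem and is not constructive. The statistics in Theorems 2 and 3 use weights that solve a concave maximization problem, which may be expensive. We do not treat estimated autocovariances or the estimation of break locations.

The proof replaces one series at a time, as in Lindeberg's method. Adding up $p$ replacement errors would require a growth condition. We show instead that a slight inflation of the signal gives every replacement a favorable sign. Comparisons without remainders go back to Kahane (1985). They also appear in the tensorization of the "less noisy" order of channels (Polyanskiy and Wu, 2017), which compares relative entropies. Here the compared quantity is a smooth function within a factor $1+o(1)$ of the testing risk, and both hypotheses contain unknown noise laws. The use of $1+y+y^2/2$ in place of $e^y$ follows Catoni (2012).

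*Roadmap.* Section 2 gives the model, the main theorem and an explicit test. Section 3 treats unknown signs. Section 4 discusses cross-sectional dependence, and Section 5 derives two exact limits. Proofs of the theorems are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\mathbf 1$ for the vector of ones. A test is a measurable function with values in $[0,1]$. Constants $C$, and those implicit in $O(\cdot)$, depend only on the constant $K$ of Assumption 2.

## 2 Testing High-Dimensional Change Points with Unknown Noise Laws

We observe $p$ series of length $n$,
$$Y_j=\mu_j\mathbf 1+\theta_j+\epsilon_j\in\mathbb R^n,\qquad 1\le j\le p. \tag{2}$$
The baselines $\mu_j$ are unknown. The noise $\epsilon_j$ has mean zero and a known positive definite covariance $\Gamma_j$. Put $\langle x,y\rangle_j=x^\top\Gamma_j^{-1}y$. By absorbing a constant into $\mu_j$, we take $\langle\theta_j,\mathbf 1\rangle_j=0$. For a set $\Theta$ of patterns $\theta=(\theta_1,\dots,\theta_p)$, we test
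$$\mathcal H_0:\theta=0\qquad\text{against}\qquad\mathcal H_A:\theta\in\Theta.$$

### 2.1 Assumptions and Minimax Risk

**Assumption 1** (Cross-sectional independence). The vectors $\epsilon_1,\dots,\epsilon_p$ are independent.

**Assumption 2** (Moments and temporal dependence). For every $j$, each absolute row sum of $\Gamma_j^{-1}$ is at most $K$. The noise has eight moments, and for $2\le r\le8$,
$$\sum_{l_2,\dots,l_r\in\mathbb Z}\ \sup_t\big|\operatorname{cum}(\epsilon_{t,j},\epsilon_{t+l_2,j},\dots,\epsilon_{t+l_r,j})\big|\le K. \tag{3}$$
Variables with a time index outside $\{1,\dots,n\}$ are set to zero.

**Assumption 3** (Weak and separated breaks). For every $\theta\in\Theta$ and every $j$, the energy satisfies $\langle\theta_j,\theta_j\rangle_j\le\eta$. Moreover, $\{1,\dots,n\}$ splits into intervals of length at least $h$ on each of which $\theta_j$ is constant.

The series may be rescaled before Assumption 2 is checked. They need not be stationary or identically distributed. Condition (3) holds for the linear processes of Li, Chen, Wang and Wu (2024, Assumptions 1–3). It also holds for geometrically contracting nonlinear processes with eight moments (Wu and Shao, 2004). The condition on $\Gamma_j^{-1}$ holds, for example, for stable autoregressions of bounded order with unit innovation variance. Assumption 3 allows any number of breaks, at dates that differ between series.

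Let $\mathcal P$ be the class of noise laws satisfying Assumptions 1 and 2 with the given $\Gamma_j$ and $K$. It contains the Gaussian law. The minimax risk is
$$R(\Theta)=\inf_\phi\Big\{\sup_{\mu,\,P\in\mathcal P}\mathbb E_{\mu,0,P}\,\phi+\sup_{\mu,\,P\in\mathcal P,\,\theta\in\Theta}\mathbb E_{\mu,\theta,P}(1-\phi)\Big\}.$$
Let $R_G(\Theta)$ be the same quantity when the noise is known to be Gaussian and $\mu=0$. Clearly $R_G\le R$.

Let $G_j\sim N(0,\Gamma_j)$ be independent of each other and of the data. For $0<t<1$, the transformation
$$Y_j\mapsto tY_j+(1-t^2)^{1/2}G_j \tag{4}$$
multiplies the signal by $t$ and maps $\mathcal P$ into itself. Hence $R(t\Theta)$ and $R_G(t\Theta)$ are nonincreasing in $t$.

### 2.2 Gaussian Approximation of the Minimax Risk

Set
$$\Delta=(\eta+1/h)^{1/2}.$$

**Theorem 1** (Gaussian universality). *There is a constant $C_0=C_0(K)$ with the following property. Let Assumptions 1–3 hold, and suppose that $\lambda=1+C_0\Delta^{1/3}\le2$. Suppose that, for Gaussian noise and $\mu=0$, some test has level $\alpha$ and type II error at most $\beta$ on $\Theta$. Then a single test has level $\lambda\alpha$ and type II error at most $\lambda\beta$ on $\lambda\Theta$, for all baselines and all noise laws in $\mathcal P$. In particular,*
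$$R_G(\lambda\Theta)\le R(\lambda\Theta)\le\lambda R_G(\Theta). \tag{5}$$

Applying (5) to multiples of $\Theta$ and using monotonicity gives the following.

**Corollary 1** (Risk curve). *Consider any sequence of problems satisfying Assumptions 1–3 with $K$ fixed, $\eta\to0$ and $h\to\infty$. If $R_G(t\Theta)\to r(t)$ for every $t>0$, then $R(t\Theta)\to r(t)$ at every continuity point of $r$.*

**Remark 1** (Allowed dimension and signal). There is no restriction on $p$, on the size of $\Theta$, or on the total energy of a pattern. A scan over $n$ dates and $S$ neighborhoods detects energies per series of order $\{\log(nS)/|\mathcal L|\}^{1/2}$. This tends to zero under (1). Thus $\eta\to0$ holds at the detection boundary throughout the regime for which the Two-Way MOSUM was developed.

### 2.3 An Explicit Test Statistic

We may replace $\Theta$ by its closure, which is compact and satisfies Assumption 3. For a probability measure $\pi$ on $\Theta$, the Gaussian likelihood ratio is
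$$L_\pi=\int\prod_{j=1}^p\exp\Big\{\langle\theta_j,Y_j\rangle_j-\tfrac12\langle\theta_j,\theta_j\rangle_j\Big\}\,\pi(d\theta).$$
Choose $\pi$ to maximize $\mathbb E\sqrt{L_\pi}$ under the Gaussian null. This is the classical least favorable choice for Hellinger affinity; see Goldenshluger, Juditsky and Nemirovski (2015) and Zheng and Wang (2027). Define
$$U_j(\theta_j)=\langle\theta_j,Y_j\rangle_j+\tfrac12\big\{\langle\theta_j,Y_j\rangle_j^2-\langle\theta_j,\theta_j\rangle_j\big\},\qquad T=\int\prod_{j=1}^p\Big\{1+\frac{U_j(\theta_j)}{\lambda}\Big\}\,\pi(d\theta). \tag{6}$$

**Theorem 2** (Level and power). *Let Assumptions 1–3 hold, and let $1+C_0\Delta\le\lambda\le2$. For all baselines and all noise laws in $\mathcal P$, the test that rejects when $T\ge1/\alpha$ has level $\alpha$. Its type II error on $\lambda\Theta$ is at most $\{2R_G(\Theta)/\alpha\}^{1/2}$.*

If $\Delta\to0$ and $R_G(\Theta)\to0$, we can take $\lambda\to1$ and $\alpha=R_G(\Theta)^{1/2}$. Both errors then vanish. So $T$ attains the Gaussian detection boundary with its constant, even when that constant is not known in closed form.

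## 3 Testing via a Soft Two-Way MOSUM

We now suppose that the direction of each jump is unknown.

**Definition 1** (Sign symmetry). The set $\Theta$ is sign-symmetric if it is invariant under $\theta_j\mapsto-\theta_j$ for each $j$ separately.

### 3.1 Soft Two-Way MOSUM

By concavity, $\pi$ can be chosen invariant under these sign changes. The linear terms in (6) then average out.

For example, let $\mathcal L_1,\dots,\mathcal L_S$ be arbitrary subsets of $\{1,\dots,p\}$. Let $\psi_{i,j}$ be a centered break shape of unit energy at date $i$ in series $j$. Pattern $(i,s)$ has $\theta_j=\pm a_s\psi_{i,j}$ for $j\in\mathcal L_s$, and $\theta_j=0$ otherwise. With $V_{i,j}=\langle\psi_{i,j},Y_j\rangle_j$, the statistic becomes
$$T=\sum_{i,s}\pi_{i,s}\prod_{j\in\mathcal L_s}\Big\{1+\frac{a_s^2}{2\lambda}\big(V_{i,j}^2-1\big)\Big\}. \tag{7}$$

For serially uncorrelated noise of constant variance, a two-sided window shape makes $V_{i,j}$ the standardized MOSUM, and a single step makes it the CUSUM. In general $V_{i,j}$ is the prewhitened version of these statistics. To first order, the logarithm of each product in (7) is a multiple of the centered $\ell^2$ statistic of the window $(i,s)$. The maximum over windows is replaced by a weighted average, as in average likelihood ratio tests (Chan and Walther, 2013). We call (7) the *soft Two-Way MOSUM*.

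In the sign-symmetric case, the guarantee extends to jumps that are arbitrarily larger than those in $\Theta$.

**Theorem 3** (Power of the soft Two-Way MOSUM). *Let $\Theta$ and $\pi$ be sign-symmetric. Let Assumptions 1–3 hold, with only four moments and with (3) required only for $r\le4$. Let $1+C_0\Delta\le\lambda\le2$. Then the test $T\ge1/\alpha$ has level $\alpha$. Its type II error is at most $\{2R_G(\Theta)/\alpha\}^{1/2}$ at every mean array $\theta^*$ for which some $\theta^0\in\Theta$ satisfies*
$$\theta_j^*=c_j\theta^0_j\ \text{ with }|c_j|\ge\lambda\qquad\text{whenever }\theta^0_j\ne0.$$
*The means of the remaining series are arbitrary.*

### 3.2 Gaussian Approximation for Unknown Signs

Put $\vartheta_j=\Gamma_j^{-1/2}\theta_j$. Consider the linear Gaussian experiment
$$Z_j=2^{-1/2}\vartheta_j\vartheta_j^\top+W_j,\qquad1\le j\le p,$$
where all entries of the matrices $W_j$ are independent standard normal variables. Let $R_*(\Theta)$ be its minimax risk for testing $\theta=0$ against $\theta\in\Theta$. This risk depends only on the inner products of the mean vectors,
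$$\Xi(\theta,\theta')=\frac12\sum_{j=1}^p\langle\theta_j,\theta_j'\rangle_j^2. \tag{8}$$

**Theorem 4** (Linear Gaussian limit). *Let $\Theta$ be sign-symmetric and let Assumptions 1–3 hold. There is a constant $C_1=C_1(K)$ such that, if $\lambda=1+C_1\Delta^{1/3}\le2$, then*
$$R(\lambda\Theta)\le\lambda R_*(\Theta)\qquad\text{and}\qquad R_*(\lambda\Theta)\le\lambda R(\Theta).$$

**Remark 2** (Relation to earlier Gaussian models). For white noise and MOSUM windows of half-width $h$, formula (8) equals
$$\tfrac1{16}\,a_s^2a_{s'}^2\,|\mathcal L_s\cap\mathcal L_{s'}|\;g(|i-i'|/h),$$
where $g$ is the covariance function of Li, Chen, Wang and Wu (2024). The Gaussian field that they use for calibration therefore also determines the best power of any test.

For a known date and a common energy $a^2$, formula (8) is $(a^4/2)|\mathcal L_s\cap\mathcal L_{s'}|$. This is the combinatorial testing problem of Addario-Berry et al. (2010), with elevated mean $a^2/\sqrt2$.

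## 4 Time Series with Cross-Sectional Dependence

Independence is needed only between units that carry little energy. Suppose that the series have locations in $\mathbb Z^v$ and split into independent clusters of any sizes. Regard cluster $j$ as one vector indexed by pairs (time, location), with known covariance $\Gamma_j$. Each series has its own baseline. We center $\theta_j$ so that it is $\langle\cdot,\cdot\rangle_j$-orthogonal to all arrays that are constant in time.

**Corollary 2** (Dependent clusters). *Suppose that Assumption 2 holds for every cluster, with indices and lags in $\mathbb Z^{1+v}$. Suppose that, in every pattern, each cluster has energy at most $\eta$ and each series has constant segments of length at least $h$. Then Theorems 1 and 2 hold.*

These results may also be applied after multiplying every cross-section by a known invertible matrix. This covers known linear mixtures of independent processes, however strong the resulting correlation. The transformation preserves segments that are common to all series. The energy condition is imposed on the transformed patterns.

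The next result shows that these restrictions cannot simply be removed.

**Proposition 1** (Failure of universality). *In each of the following settings there is a sequence of problems with identity noise covariance and $h\to\infty$ such that $R_G(\Theta/2)\to0$, while the minimax risk against $\Theta$ tends to one even if the noise law is known:*

*(i) Assumptions 1 and 2 hold with fixed $K$, but the energy per series is unbounded;*

*(ii) $\eta\to0$, and (3) holds with fixed $K$ for the whole panel indexed by $\mathbb Z^2$, but the series are not independent.*

## 5 Application

In both examples, Assumptions 1 and 2 hold with fixed $K$, and $h\to\infty$ at any speed. Each affected series has one break, at distance at least $h$ from both ends of the sample.

**Example 1** (A break in a subnetwork). Let $p=N^2$ series form an $N\times N$ array, and let $s=\lfloor N^\gamma\rfloor$ with $0<\gamma<2/3$. At an unknown common date, the series in an unknown $s\times s$ submatrix jump with arbitrary signs, each with energy $a^2$. Suppose that $\log n=o(s\log N)$. If
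$$a^2=t\,\{8\log(N/s)/s\}^{1/2},$$
then $R\to0$ for fixed $t>1$, and $R\to1$ for fixed $t<1$.

To see this, apply Theorem 4. The limit experiment has $\exp\{(2+o(1))s\log(N/s)\}$ mean vectors, each of squared norm $a^4s^2/2=4t^2s\log(N/s)$. A union bound handles $t>1$.

For $t<1$, fix the date. The limit experiment is then the detection of a flat Gaussian submatrix of height $b=a^2/\sqrt2$. Butucea and Ingster (2013) show that its risk tends to one if $b^2s^4/N^2\to0$ and $\limsup b^2s/\{4\log(N/s)\}<1$. Both conditions hold here. The number of neighborhoods is superpolynomial in their size, so (1) fails for every fixed $q$.

**Example 2** (A split into two communities). Index the series by pairs $u<v$ in $\{1,\dots,N\}$. At a known date, let $\theta_{uv}=(t/N)^{1/2}x_ux_v\psi_{uv}$. Here $\psi_{uv}$ is the centered step of unit energy, and $x\in\{-1,1\}^N$ is unknown.

With Gaussian noise this is the Rademacher spiked Wigner model without diagonal. By symmetry, its minimax risk equals the Bayes risk, whose limit is given by El Alaoui, Krzakala and Jordan (2020). By (5), the same limit holds over $\mathcal P$:
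$$R\to\operatorname{erfc}\Big(\tfrac14\sqrt{-\log(1-t)-t}\Big),\qquad0<t<1.$$

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38.

Arias-Castro, E., Candès, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* 39.

Arias-Castro, E., Castro, R., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Amer. Statist. Assoc.* 113.

Brillinger, D. (1981). *Time Series: Data Analysis and Theory.* Holden-Day.

Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

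Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

El Alaoui, A., Krzakala, F. and Jordan, M. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.

Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2.

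Kunisky, D. (2025). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Ann. Statist.* 53.

Li, J., Chen, L., Wang, W. and Wu, W. B. (2024). $\ell^2$ inference for change points in high-dimensional time series via a Two-Way MOSUM. *Ann. Statist.* 52. arXiv:2208.13074.

Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.

Liu, H., Gao, C. and Samworth, R. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration.* Springer.

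Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *J. Appl. Probab.* 41.

Zheng, Z. and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.

## Appendix A Technical Proofs

Taking $C_0$ and $C_1$ large forces $\Delta$ to be smaller than any given constant depending on $K$. We use this without further comment.

### A.1 Some Useful Lemmas

Fix one series and drop the index $j$. For a probability measure $\nu$ on vectors $\theta$, put $\vartheta=\Gamma^{-1/2}\theta$ and
$$m=\int\vartheta\,d\nu,\qquad A=\int\vartheta\vartheta^\top d\nu,\qquad\sigma^2=|m|^2+\tfrac12|A|_F^2 .$$
Note that $|m|^2=\iint\vartheta\cdot\vartheta'\,d\nu\,d\nu$ and $|A|_F^2=\iint(\vartheta\cdot\vartheta')^2\,d\nu\,d\nu$. If $|\vartheta|^2\le4\eta$ on the support of $\nu$, then $\sigma\le C\Delta$. Define
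$$u(x)=m\cdot x+\tfrac12(x^\top Ax-\operatorname{tr}A).$$

Call $\nu$ *admissible* if it is supported on centered vectors satisfying Assumption 3. In that case $u(\Gamma^{-1/2}Y)=\int U(\theta)\,d\nu$, and this variable does not depend on the baseline. Write $\xi=\Gamma^{-1/2}\epsilon$.

**Lemma 1** (Moments of the score). *Let $\nu$ be admissible and let Assumption 2 hold.*

*(i) $\mathbb Eu(\xi)=0$ and $\mathbb Eu(\xi)^2=\sigma^2\{1+O(\Delta)\}$. This part uses (3) only for $r\le4$.*

*(ii) If $|z|^2\le4\eta$, then*
$$\mathbb Eu(z+\xi)=m\cdot z+\tfrac12z^\top Az,\qquad\mathbb Eu(z+\xi)^2=\sigma^2\{1+O(\Delta)\},\qquad\mathbb E|u(z+\xi)|^3\le C\sigma^3 .$$

*Proof.* Let $A^0=\int\theta\theta^\top d\nu$, $B=\Gamma^{-1}A^0\Gamma^{-1}$ and $w=\Gamma^{-1/2}m$. Then
$$u(\xi)=w\cdot\epsilon+\tfrac12(\epsilon^\top B\epsilon-\mathbb E\epsilon^\top B\epsilon).$$
Both $\Gamma$ and $\Gamma^{-1}$ have operator norm at most $K$. Hence $|w|+|B|_F+|A^0|_F\le C\sigma$.

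*Step 1: the diagonal of $B$ is small.* Let $l=\lceil h/2\rceil$. Let $e_t$ be $l^{-1/2}$ times the indicator of $\{t,\dots,t+l-1\}$, with $e_t=0$ if this interval is not contained in $\{1,\dots,n\}$. Each time $t$ is an endpoint of an interval of length $l$ on which $\theta$ is constant. Therefore
$$\theta_t^2\le l^{-1}\{(e_t\cdot\theta)^2+(e_{t-l+1}\cdot\theta)^2\}.$$
The nonzero $e_t$ split into at most $l$ orthonormal families, so $\sum_t(e_t^\top A^0e_t)^2\le l|A^0|_F^2$. Integrating the last display gives $|\operatorname{diag}A^0|\le2l^{-1/2}|A^0|_F$.

By Cauchy–Schwarz, $B_{tt}\le K\sum_s|(\Gamma^{-1})_{ts}|A^0_{ss}$. The symmetric matrix with entries $|(\Gamma^{-1})_{ts}|$ has operator norm at most $K$. Thus
$$|\operatorname{diag}B|\le Ch^{-1/2}\sigma. \tag{9}$$

*Step 2: the variance.* Expanding in cumulants,
$$\mathbb Eu(\xi)^2=\sigma^2+\sum_{r,s,t}w_rB_{st}\operatorname{cum}(\epsilon_r,\epsilon_s,\epsilon_t)+\frac14\sum_{r,s,t,t'}B_{rs}B_{tt'}\operatorname{cum}(\epsilon_r,\epsilon_s,\epsilon_t,\epsilon_{t'}).$$
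Since $B$ is positive semidefinite, $|B_{st}|\le(B_{ss}+B_{tt})/2$. Fix the lags, apply Cauchy–Schwarz to the remaining index, and then sum over the lags using (3). The two sums are at most $K|w||\operatorname{diag}B|$ and $K|\operatorname{diag}B|^2$ in absolute value. Together with (9), this proves (i).

*Step 3: fourth moments.* Condition (3) gives $\|y\cdot\epsilon\|_4\le C|y|$ for every vector $y$.

By the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2), the fourth cumulant of $\epsilon^\top B\epsilon$ is a sum over the indecomposable partitions of four pairs of indices. Each partition contributes a sum of products of four entries of $B$ and one cumulant per block. Singleton blocks contribute zero. Every other block meets at least two pairs, since otherwise the partition would decompose.

Parametrize each block by one of its indices and the lags to the others. Bound its cumulant by the supremum in (3). For fixed lags, we are left with a sum of products of four factors. Each factor has $\ell^2$ norm at most $|B|_F$ in the variables on which it depends, and each summation variable occurs in at least two factors. Summing out one variable at a time by Cauchy–Schwarz bounds this sum by $|B|_F^4$. The sum over lags costs at most a constant. Hence $\|u(\xi)\|_4\le C\sigma$.

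Finally,
$$u(z+\xi)-u(\xi)=m\cdot z+\tfrac12z^\top Az+(Az)\cdot\xi . \tag{10}$$
For $|z|^2\le4\eta$, this has $L^4$ norm at most $C\sqrt\eta\,\sigma$. Part (ii) follows. ∎

We next smooth the minimum. For an integer $k$ with $2\le k\le1/\Delta$, let
$$H(x,y)=(x^{-k}+y^{-k})^{-1/k},$$
with $H=0$ if $xy=0$. This function is homogeneous of degree one, and
$$2^{-1/k}\min(x,y)\le H(x,y)\le\min(x,y). \tag{11}$$
The function $F(r)=H(1,r)$ is increasing and concave, with
$$F''(r)=-(k+1)r^{k-1}(1+r^k)^{-2-1/k}.$$
Fix $c>0$, and put $f(v)=F(c(1+v))$ and $D=-f''(0)>0$. With $r=c(1+v)$,
$$\frac{d}{dv}\log|f''(v)|=\frac1{1+v}\Big\{k-1-(2k+1)\frac{r^k}{1+r^k}\Big\}. \tag{12}$$
This is at most $(k+2)/(1+v)$ in absolute value, and its derivative is $O\{k^2/(1+v)^2\}$. Thus, uniformly in $c$,
$$|f'''(v)|\le CkD,\qquad|f''''(v)|\le Ck^2D\qquad(|v|\le1/k). \tag{13}$$

**Lemma 2** (One Gaussian series). *Let $\nu$ be any probability measure on the ball $|\vartheta|^2\le4\eta$ of a Euclidean space. Let $X$ be standard normal and $L=\int e^{\vartheta\cdot X-|\vartheta|^2/2}d\nu$. Then*
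$$\mathbb E(L-1)^2=\sigma^2\{1+O(\eta)\},\qquad\|L-1\|_4\le C\sigma,$$
*and, uniformly in $c>0$,*
$$\mathbb EF(cL)=f(0)-\tfrac12D\sigma^2\{1+O(k\Delta)\}. \tag{14}$$

*Proof.* We have $\mathbb E(L-1)^2=\iint(e^{\vartheta\cdot\vartheta'}-1)\,d\nu\,d\nu$. The first claim follows because $e^x-1=x+\frac12x^2\{1+O(\eta)\}$ for $|x|\le4\eta$.

The Ornstein–Uhlenbeck operator with correlation $3^{-1/2}$ is a contraction from $L^2$ to $L^4$ (Nelson, 1973). It maps the likelihood ratio of $\sqrt3\vartheta$ to that of $\vartheta$. Hence
$$\|L-1\|_4^2\le\iint(e^{3\vartheta\cdot\vartheta'}-1)\,d\nu\,d\nu\le3|m|^2+9|A|_F^2 .$$

Let $M=\max(L,1/L)$. By (12), for $v$ between $0$ and $L-1$,
$$|f''(v)+D|\le D(M^{k+2}-1)\le(k+2)D|L-1|M^{k+2}.$$
Jensen's inequality gives $\mathbb EM^s\le2e^{2s(s+1)\eta}$ for $s\ge1$. Since $k^2\eta\le1$, we get $\|M^{k+2}\|_4\le C$. Taylor's formula, the identity $\mathbb EL=1$ and Hölder's inequality now give
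$$\big|\mathbb Ef(L-1)-f(0)+\tfrac12D\,\mathbb E(L-1)^2\big|\le CkD\sigma^3 .$$
This proves (14). ∎

The next lemma is the key step. Its conclusion has no error term.

**Lemma 3** (Comparison for one series). *There is a constant $C_2=C_2(K)$ such that the following holds whenever $1+C_2k^2\Delta\le\lambda\le2$. Let $p_0$ be a finite mixture of densities of vectors $\mu\mathbf 1+\epsilon$. Let $p_1$ be a finite mixture of densities of vectors $\mu\mathbf 1+\lambda\theta+\epsilon$, in which $\theta$ has an admissible law $\nu$. Each component may have its own baseline, and its own noise law with covariance $\Gamma$ satisfying Assumption 2. Then, for every $c>0$ and with $L$ as in Lemma 2,*
$$\int H(p_0,cp_1)\le\mathbb EF(cL).$$

*Proof.* Put $g_0(v)=f(v)-(1+v)f'(v)$ and $g_1(v)=f'(v)$. The tangent line of $F$ at $c(1+v)$ gives, for $x,y\ge0$ and $v>-1$,
$$H(x,cy)\le xg_0(v)+yg_1(v).$$
Write $u=u(\Gamma^{-1/2}Y)$, and let $\bar u$ be $u$ clipped to $[-1/k,1/k]$. With $\mathbb E_i$ denoting expectation under $p_i$,
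$$\int H(p_0,cp_1)\le\mathbb E_0g_0(\bar u)+\mathbb E_1g_1(\bar u).$$

We have $|u-\bar u|\le k^2|u|^3$ and $|u^2-\bar u^2|\le k|u|^3$. Taylor's formula and (13) therefore give
$$g_0(\bar u)=g_0(0)+Du+\tfrac12\{D-f'''(0)\}u^2+O(k^2D|u|^3),$$
$$g_1(\bar u)=g_1(0)-Du+\tfrac12f'''(0)u^2+O(k^2D|u|^3).$$

Apply Lemma 1 to every component of the two mixtures. This gives $\mathbb E_0u=0$ and
$$\mathbb E_1u=\lambda|m|^2+\tfrac12\lambda^2|A|_F^2\ge\lambda\sigma^2 .$$
It also gives $\mathbb E_iu^2=\sigma^2\{1+O(\Delta)\}$ and $\mathbb E_i|u|^3\le C\Delta\sigma^2$ for $i=0,1$. The terms containing $f'''(0)$ thus cancel up to $O(kD\Delta\sigma^2)$. Since $g_0(0)+g_1(0)=f(0)$,
$$\int H(p_0,cp_1)\le f(0)-D\sigma^2\big(\lambda-\tfrac12-Ck^2\Delta\big).$$
For large $C_2$, this is at most the right side of (14). ∎

**Lemma 4** (Replacement). *Let $\Omega_0$ and $\Omega_1$ be disjoint finite sets. For each $j$, let $(p_{\omega,j})$ and $(p'_{\omega,j})$ be two families of probability densities indexed by $\omega\in\Omega_0\cup\Omega_1$, possibly on different spaces. Suppose that, for every $j$ and all weights $w_\omega\ge0$,*
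$$\int H\Big(\sum_{\Omega_0}w_\omega p_{\omega,j},\sum_{\Omega_1}w_\omega p_{\omega,j}\Big)\le\int H\Big(\sum_{\Omega_0}w_\omega p'_{\omega,j},\sum_{\Omega_1}w_\omega p'_{\omega,j}\Big).$$
*Then the same inequality holds for the product densities $\prod_jp_{\omega,j}$ and $\prod_jp'_{\omega,j}$.*

*Proof.* Replace the factors one at a time. At step $j$, fix the arguments of all other factors and absorb their values into the weights $w_\omega$. Apply the hypothesis, and then integrate over the fixed arguments. ∎

### A.2 Proof of Theorem 1

Let $k=\lceil\Delta^{-1/3}\rceil$ and $\lambda'=(1+\lambda)/2$. For large $C_0$, we have $\lambda'\ge1+C_2k^2\Delta$ and $2^{1/k}\le\lambda$.

Apply (4) with $t=\lambda'/\lambda$. The transformed data have a Lebesgue density, their noise law lies in $\mathcal P$, and the alternative $\lambda\Theta$ becomes $\lambda'\Theta$. So it suffices to find a test against $\lambda'\Theta$ for the noise laws in $\mathcal P$ that have densities.

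Let $P_0$ be a finite nonnegative combination of null densities, and let $P_1$ be such a combination of alternative densities. Denote their masses by $|P_0|$ and $|P_1|$, and suppose that $|P_0|+|P_1|=1$. By Assumption 1, each component is a product over $j$.

Form $P_0^G$ and $P_1^G$ with the same weights, as follows. Replace every null component by $\bigotimes_jN(0,\Gamma_j)$, and replace every component with signal $\lambda'\theta$ by $\bigotimes_jN(\theta_j,\Gamma_j)$.

Lemma 3 and the homogeneity of $H$ verify the hypothesis of Lemma 4. (If one group of weights vanishes, both sides are zero.) By (11),
$$\int\min(P_0,P_1)\le\lambda\int H(P_0,P_1)\le\lambda\int H(P^G_0,P^G_1)\le\lambda\int\min(P_0^G,P_1^G)\le\lambda\big(\alpha|P_0|+\beta|P_1|\big). \tag{15}$$
The last step uses the given Gaussian test.

We finish with the minimax argument of Le Cam and Kraft (see Kraft, 1955). Consider
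$$\Psi(\phi;P_0,P_1)=\int\phi P_0+\int(1-\phi)P_1-\lambda\alpha|P_0|-\lambda\beta|P_1| .$$
The tests form a convex, weak-* compact subset of $L^\infty$. The pairs $(P_0,P_1)$ form a convex subset of $L^1\times L^1$. The function $\Psi$ is affine and continuous in each of these two arguments. The minimax theorem (Sion, 1958) gives
$$\min_\phi\sup_{P_0,P_1}\Psi=\sup_{P_0,P_1}\min_\phi\Psi,$$
and the right side is at most zero by (15).

Fix a minimizing $\phi$. Taking $P_1=0$ shows that its level is at most $\lambda\alpha$. Taking $P_0=0$ shows that its type II error is at most $\lambda\beta$. ∎

### A.3 Proof of Theorem 2

Since $U_j\ge-(1+\eta)/2\ge-3/4$, every factor in (6) is positive. Under $\mathcal H_0$ the factors are independent with mean one. Thus $\mathbb ET=1$, and Markov's inequality gives the level.

Let $\mathfrak a=\max_\pi\mathbb E\sqrt{L_\pi}$ under the Gaussian null. Since $\Theta$ is compact, the maximum is attained, and both $L_\pi$ and $1/L_\pi$ grow at most exponentially in $|Y|$. Differentiating at the maximizer toward a point mass at $\theta^0\in\Theta$ gives
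$$\mathbb E^G_{\theta^0}L_\pi^{-1/2}\le\mathfrak a,$$
where $\mathbb E^G_{\theta^0}$ refers to Gaussian data with mean $\theta^0$. By Cauchy–Schwarz,
$$\mathfrak a^2\le\mathbb E\min(1,L_\pi)\;\mathbb E\max(1,L_\pi)\le2R_G(\Theta).$$
By Markov's inequality, it therefore suffices to prove
$$\mathbb ET^{-1/2}\le\mathbb E^G_{\theta^0}L_\pi^{-1/2} \tag{16}$$
when the data have signal $\lambda\theta^0$.

Replace the factors in $T$ one at a time by the factors in $L_\pi$, evaluated at independent Gaussian series with means $\theta_j^0$. Condition on all series but the one being replaced. Their factors reweight $\pi$ by a positive function. Hence (16) follows if, for every admissible $\nu$,
$$\mathbb E(1+u/\lambda)^{-1/2}\le\mathbb E_{z_0}L^{-1/2}. \tag{17}$$
Here $z_0=\Gamma^{-1/2}\theta_j^0$, and $\mathbb E_{z_0}$ means that $X\sim N(z_0,I)$ in the definition of $L$.

We first bound the right side. Since $e^x\le1+x+(1+\eta)x^2/2$ for $|x|\le\eta$,
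$$\mathbb E_{z_0}(L-1)\le b:=m\cdot z_0+\tfrac12(1+\eta)z_0^\top Az_0 .$$
The likelihood ratio of $N(z_0,I)$ to $N(0,I)$ is bounded in $L^4$ and is within $C\sqrt\eta$ of one in $L^2$. Lemma 2 and Hölder's inequality therefore give
$$\mathbb E_{z_0}(L-1)^2\ge(1-C\Delta)\sigma^2,\qquad\mathbb E_{z_0}|L-1|^3\le C\sigma^3 .$$
For all $v>-1$ we have $(1+v)^{-1/2}\ge1-v/2+3v^2/8-5v^3/16$. Thus
$$\mathbb E_{z_0}L^{-1/2}\ge1-\tfrac12b+\tfrac38(1-C\Delta)\sigma^2. \tag{18}$$

On the left side of (17), Lemma 1 with $z=\lambda z_0$ gives $\mathbb Eu/\lambda\ge b$, because $\lambda\ge1+\eta$. For $v\ge-3/4$ we have $(1+v)^{-1/2}\le1-v/2+3v^2/8+C|v|^3$. Hence
$$\mathbb E(1+u/\lambda)^{-1/2}\le1-\tfrac12b+\tfrac38\lambda^{-2}(1+C\Delta)\sigma^2 . \tag{19}$$
For $\lambda\ge1+C_0\Delta$, inequalities (18) and (19) prove (17). ∎

### A.4 Proof of Theorem 3

The level is proved as before. For the power, average every factor of $T$ and of $L_\pi$ over the sign of $\theta_j$. This changes neither statistic. The replacement argument then reduces the claim to (17) for symmetric $\nu$, so that $m=0$. We now have $u=u(z+\xi)$ with $z=\Gamma^{-1/2}\theta_j^*$, and $u\ge-\eta/2$.

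The hypothesis on $\theta^*$ gives
$$d:=\mathbb Eu=\tfrac12z^\top Az\ \ge\ d_0:=\tfrac12\lambda^2z_0^\top Az_0 .$$
Here $d_0\le2\eta^2$ and $b=(1+\eta)d_0/\lambda^2$. Since $A$ is positive semidefinite with trace at most $\eta$, we have $|Az|^2\le2\eta d$. By (10) and Lemma 1(i),
$$\operatorname{Var}u\le(1+\Delta)\operatorname{Var}u(\xi)+(1+\Delta^{-1})|Az|^2\le(1+C\Delta)\sigma^2+4\Delta d .$$
Write $\chi(v)=(1+v/\lambda)^{-1/2}$. On $[-\eta/2,\infty)$ we have $\chi''\le\frac34\lambda^{-2}(1+C\eta)$.

*Case $d\le1$.* Expanding around $d$ gives
$$\mathbb E\chi(u)\le\chi(d)+C\Delta d+\tfrac38\lambda^{-2}(1+C\Delta)\sigma^2 .$$
The function $\chi(d)+C\Delta d$ decreases on $[0,1]$. It is therefore at most its value at $d_0$, and
$$\chi(d_0)+C\Delta d_0\le1-(1-C\Delta)\frac{d_0}{2\lambda}\le1-\frac b2$$
for large $C_0$. So (19) holds, and (17) follows from (18).

*Case $d>1$.* Chebyshev's inequality gives $\mathbb P(u<d/2)\le C\Delta$. Hence $\mathbb E\chi(u)\le\chi(1/2)+C\Delta\le0.9+C\Delta$. The right side of (18) is at least $1-\eta^2$, so (17) holds again. ∎

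### A.5 Proof of Theorem 4

By the minimax argument of Section A.2, each of $R_G$ and $R_*$ equals the supremum of $\int\min(P_0,P_1)$, where $P_0$ is the null density and $P_1$ ranges over finite mixtures of alternatives. For $R_G$, concavity and symmetry allow us to use only sign-symmetric priors.

Both suprema therefore range over finite priors on $\Theta$, and both experiments are products over $j$. In whitened coordinates, the factor for the first experiment is $\frac12N(\vartheta_j,I)+\frac12N(-\vartheta_j,I)$. For the second it is $N(2^{-1/2}\vartheta_j\vartheta_j^\top,I)$.

Fix an admissible $\nu$ and a scale $t\in[1,2]$. Apply Lemma 2 to the symmetrized law of $t\vartheta$, and to the law of $2^{-1/2}t^2\vartheta\vartheta^\top$. The two values of $\sigma^2$ are
$$\tfrac12t^4|A|_F^2\qquad\text{and}\qquad\tfrac12t^4|A|_F^2+\tfrac18t^8\iint(\vartheta\cdot\vartheta')^4d\nu\,d\nu=\tfrac12t^4|A|_F^2\{1+O(\eta^2)\}.$$
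In both experiments, therefore,
$$\mathbb EF(cL)=f(0)-\tfrac14Dt^4|A|_F^2\{1+O(k\Delta)\}.$$

Take $k=\lceil\Delta^{-1/3}\rceil$ and $\lambda_1=1+\Delta^{1/3}$. Since $k\Delta\le2\Delta^{2/3}$, the value for either experiment at $t=\lambda_1$ is at most the value for the other at $t=1$. Lemma 4 and (11) give
$$R_G(\lambda_1\Theta)\le\lambda_1R_*(\Theta),\qquad R_*(\lambda_1\Theta)\le\lambda_1R_G(\Theta).$$

Combine the first inequality with Theorem 1 applied to $\lambda_1\Theta$, whose energies are at most $4\eta$. Combine the second with $R_G\le R$. All three risks are nonincreasing in the scale, so the theorem follows for large $C_1$. ∎

### A.6 Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* The internal structure of an independent unit is used only in Lemma 1. In Step 1, define the vectors $e_t$ within each series of the cluster. Vectors belonging to different series are orthogonal, so there are still at most $l$ orthonormal families, and (9) holds. Steps 2 and 3 are unchanged with lags in $\mathbb Z^{1+v}$. The centering removes all baselines from $u$. The remaining proofs apply as written. ∎

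*Proof of Proposition 1.* Take $M\to\infty$ clusters of $s$ series each, with $s=1$ for (i) and $s=\lceil\log^3M\rceil$ for (ii). Let $n=2\lceil\log M\rceil$, $h=n/2$, $a=\log M$ and $\kappa=M^{-1/2}$.

Let $e\in\mathbb R^{n\times s}$ be the unit vector that equals $(ns)^{-1/2}$ up to time $n/2$ and $-(ns)^{-1/2}$ afterwards. A pattern in $\Theta$ equals $\pm ae$ on one cluster and zero elsewhere. Its energy per series is $a^2/s$, which tends to zero in (ii). Since $a^2/\log M\to\infty$, a union bound gives $R_G(\Theta/2)\to0$.

Let the noise in cluster $i$ be $G_i+a\zeta_ie$, with all these variables independent. Here $G_i\sim N(0,I-\kappa a^2ee^\top)$. The variable $\zeta_i$ equals $1$ and $-1$ with probability $\kappa/2$ each, and zero otherwise. The covariance of the noise is the identity. For $3\le r\le8$, the sum in (3) is at most $C\kappa a^r(4ns)^{r-1}$, which tends to zero.

Under the uniform prior on $\Theta$, the alternative adds a fair sign to a uniformly chosen coordinate of $\zeta=(\zeta_i)$. Except on an event of probability $\kappa$, this is the same as replacing that coordinate by a fair sign. The law obtained by replacement has density $N/(M\kappa)$ with respect to the law of $\zeta$, where $N\sim\operatorname{Bin}(M,\kappa)$ counts the nonzero coordinates.

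The total variation distance between the null and the mixed alternative is therefore at most $\kappa+\frac12(M\kappa)^{-1/2}$. This tends to zero, so the minimax risk tends to one. ∎
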